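# Uniform Central Limit Theorems for Multivariate Grenander Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The silhouette extends the Grenander estimator to densities on $\mathbb R^k$ whose level sets lie in a given class. We study smooth finite-dimensional classes, such as ellipsoids, on a compact range of positive noncritical levels of a smooth density. The estimated level sets converge at rate $n^{-1/3}$. We prove that, once integrated over the level, they satisfy a $\sqrt n$ uniform central limit theorem over a class of weights if and only if the class is pregaussian. It follows that the silhouette satisfies such a theorem, in every dimension, over Hölder balls of order $\gamma>1/2$ supported inside this range. The limit is the efficient Gaussian process plus an independent excess that does not occur in the Kiefer–Wolfowitz theorem. We give a necessary and sufficient algebraic condition for the excess to vanish. For connected contours it vanishes in exactly one direction at each level.

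*MSC 2020 subject classification:* Primary: 60F05, 62G07

*Key words and phrases:* silhouette, excess mass, cube root asymptotics, pregaussian classes, efficiency.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a law $P$ on $\mathbb R^k$ with density $f$, and let $P_n$ be its empirical measure. Suppose the level sets $C(a)=\{f\ge a\}$ are known to belong to a class $\mathcal C$. Writing $|C|$ for volume, $C(a)$ maximizes $P(C)-a|C|$. This suggests the estimators
$$\hat C_n(a)\in\operatorname*{argmax}_{C\in\mathcal C}\{P_n(C)-a|C|\},\qquad \hat f_n(x)=\int_0^\infty 1\{x\in\hat C_n(a)\}\,da. \tag{1}$$
The sets $\hat C_n(a)$ go back to Hartigan (1987), Müller and Sawitzki (1991) and Nolan (1991). The function $\hat f_n$ is the *silhouette*, see Polonik (1998). It has no tuning parameter, and when $\mathcal C$ consists of the intervals $[0,x]$ it is the estimator of Grenander (1956).

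That special case is well understood. Under strict monotonicity and smoothness assumptions, Kiefer and Wolfowitz (1976) showed that the distribution functions of $\hat f_n$ and $P_n$ differ by $o(n^{-1/2})$. Nickl (2008) deduced that
$$\sqrt n\,\sup_{\psi\in\mathcal F}\Big|\int\psi\hat f_n-P_n\psi\Big|=o_P(1) \tag{2}$$
for a range of Besov balls $\mathcal F$, including Hölder balls of order $\gamma>1/2$. This gives uniform central limit theorems (UCLTs), the plug-in property of Bickel and Ritov (2003), and efficient estimation of the entropy. See Söhl (2015), Jankowski (2014) and Mukherjee and Sen (2019) for later developments.

Less is known for other classes. At a fixed level, Nolan (1991) found a cube root limit for ellipsoids, of the type studied by Kim and Pollard (1990). Polonik (1995) proved that the maximal value in (1) is asymptotically normal at rate $\sqrt n$. The derivative of this value in $a$ is $-|\hat C_n(a)|$, so his result controls integrated volumes. In a nested one-parameter class the volume determines the set, which explains the Kiefer–Wolfowitz theorem. With $d$ parameters, $d-1$ directions remain uncontrolled, and it is not clear that they can be estimated at rate $\sqrt n$ in this way.

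We settle this question for smooth finite-dimensional classes, away from the critical points and the tails of $f$. Integration over the level yields a $\sqrt n$-UCLT in all $d$ directions (Theorem 1), and hence one for $\hat f_n$ (Theorem 3). Efficiency, however, is usually lost. The limit contains a component independent of the empirical process, and Theorem 2 determines exactly when it is absent. For connected contours, (2) holds for a single Hölder function supported in the range considered if and only if that function is constant on contours.

The main obstacle is the bias of $\hat C_n(a)$, which must be $o(n^{-1/2})$. Banerjee, Durot and Sen (2019) obtained such a bound for one-dimensional inverse isotonic estimators. For multivariate cube root estimators, the bound of Shi, Lu and Song (2018) is of larger order than $n^{-1/2}$. Like these authors, and following Pimentel (2014), we compare expected maxima. We avoid Gaussian approximation, and instead use an exact identity for near-maximizers and a Lindeberg-type interpolation between two parametrizations of the class. This gives the order $n^{-2/3}$ for a Poisson sample (Lemma 2), with no invariance assumption on $\mathcal C$.

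Weak dependence across levels is used as in Groeneboom, Hooghiemstra and Lopuhaä (1999). A related white noise behaviour was found by Volgushev (2020) for smoothed binary quantile estimators, which admit a linear expansion.

## 2 Main Results

Put $\mathbb G_n=\sqrt n(P_n-P)$. Convergence in law $\to_d$ in $\ell^\infty(\mathcal H)$ is as in van der Vaart and Wellner (1996), with tight limits. Fix an interval $A=[a_0,a_1]$ in the interior of a compact interval $A^+\subset(0,\infty)$, and let $D=\{f\in A^+\}$.

**Condition 1**

(a) *The density $f$ is bounded, and $|\{f=a\}|=0$ and $C(a)\in\mathcal C$ for every $a>0$. The class $\mathcal C$ is $P$-Donsker, its members have finite volume, and the maximum in (1) is attained, with a jointly measurable choice of $\hat C_n$.*

(b) *The set $D$ is nonempty and compact, and near $D$ the function $f$ is $C^3$ with $\nabla f\ne0$.*

The gradient flow then identifies $D$ with $A^+\times\Omega$, where $\Omega$ is one contour of $f$. We write $x=(y,\omega)$ with $y=f(x)$. Lebesgue measure becomes $J(y,\omega)\,dy\,\sigma(d\omega)$, where $\sigma$ is surface measure and $J$ is positive and $C^1$. Put $\nu_a=J(a,\cdot)\sigma$.

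(c) *There are an open set $\Theta\subset\mathbb R^d$ and distinct members of $\mathcal C$ of the form*
$$C_\theta=\{f>\max A^+\}\cup\{(y,\omega)\in D:y\ge\Phi(\omega,\theta)\},\qquad\theta\in\Theta,$$
*where $\Phi:\Omega\times\Theta\to A^+$ and its first two $\theta$-derivatives are continuous. For $a$ near $A$ we have $C(a)=C_{\theta(a)}$, where $\theta(\cdot)$ is $C^2$. For each $\delta>0$ there is $\eta>0$ such that $C\in\mathcal C$, $a\in A$ and $|C\triangle C(a)|<\eta$ imply $C=C_\theta$ with $|\theta-\theta(a)|<\delta$.*

(d) *With $w(a,\omega)=-\nabla_\theta\Phi(\omega,\theta(a))$, the matrix $H(a)=\int ww^\top d\nu_a$ is nonsingular for $a\in A$.*

Thus $w$ describes the outward movement of the boundary when the parameter changes. With $v(a)=-\dot\theta(a)$, differentiating $\Phi(\omega,\theta(a))=a$ gives
$$v(a)^\top w(a,\omega)=1. \tag{3}$$

Part (c) concerns only sets close to the true level sets, and its graph representation comes from the implicit function theorem. Examples are the intervals $[0,x]$; all ellipsoids in $\mathbb R^k$, degenerate ones included; and the planar star-shaped sets whose radial function is a trigonometric polynomial of given degree. In each case the empty set is added. The centres and shapes of the level sets may vary with the level.

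With probability tending to one, all maximizers in (1), for all $a\in A$, are of the form $C_\theta$. We then write $\hat C_n(a)=C_{\hat\theta_n(a)}$, breaking ties lexicographically, and otherwise put $\hat\theta_n=0$. For $h\in L^2(A,\mathbb R^d)$, with norm $\|h\|$, define
$$G_n(h)=\sqrt n\int_A h(a)^\top\big(\hat\theta_n(a)-\theta(a)\big)\,da,\qquad \phi_h(y,\omega)=1_A(y)\,h(y)^\top H(y)^{-1}w(y,\omega),$$
with $\phi_h=0$ off $D$. A class $\mathcal H\subset L^2(A,\mathbb R^d)$ is *pregaussian* if the isonormal process has a version with bounded, uniformly continuous paths on $\mathcal H$.

**Definition 1** *Fix $a\in A$ and omit it from $w,v,H$. Let $\mathbb B$ be white noise on $\mathbb R\times\Omega$ with control measure $a\,dt\,\nu_a(d\omega)$. Put*
$$\mathbb W(s)=\mathbb B\big(1\{t\le w^\top s\}-1\{t\le0\}\big),\qquad \zeta(u)=\operatorname*{argmax}_{s\in\mathbb R^d}\big\{\mathbb W(uv+s)-\tfrac12s^\top Hs\big\},$$
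$$\Sigma(a)=\int_{\mathbb R}\mathbb E\,\zeta(0)\zeta(u)^\top du,\qquad\Gamma(a)=\Sigma(a)-aH^{-1}.$$

For $d=1$, $\zeta$ is a rescaling of the stationary process of Groeneboom (1989). We show below that $\Gamma$ is bounded and positive semidefinite.

**Theorem 1** *Assume Condition 1. Let $G$ be the centred linear Gaussian process with*
$$\operatorname{Var}G(h)=\operatorname{Var}_P(\phi_h)+\int_Ah^\top\Gamma h\,da. \tag{4}$$
*Then $G_n\to_dG$ in $\ell^\infty(\mathcal H)$ if and only if $\mathcal H$ is pregaussian. Moreover, for every $h$,*
$$G_n(h)-\mathbb G_n\phi_h\to_dN\Big(0,\int_Ah^\top\Gamma h\,da\Big),$$
*jointly with, and asymptotically independently of, any finite family $\mathbb G_n\phi$, $\phi\in L^2(P)$.*

The first term in (4) is a Cramér–Rao bound. To see this, take a smooth $\mathbb R^d$-valued $c$ supported inside $A$, replace the level sets by $C_{\theta(a)+\epsilon c(a)}$, and renormalize. This submodel has score $c(f)^\top w/f-z$, where $z=\int c(f)^\top w\,dx$. The derivative of $\int h^\top\theta$ along it is $\int h^\top(c-zav)\,da$, which is the covariance of the score with $\phi_h$. Such scores approximate $\phi_h-P\phi_h$ in $L^2(P)$. We therefore call the estimator *efficient* when the second term in (4) vanishes. Otherwise, by the independence statement, it is not asymptotically linear.

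**Theorem 2** *Assume Condition 1, and fix $a\in A$ and $c\in\mathbb R^d$. Then $\Gamma(a)H(a)c=0$ if and only if*
$$\big(c^\top w(\omega_1)-c^\top w(\omega_2)\big)\;w(\omega_1)^\top H^{-1}w(\omega_2)=0\quad\text{for all }\omega_1,\omega_2\in\Omega. \tag{5}$$
*If $\Omega$ is connected, this holds exactly when $c$ is a multiple of $v(a)$, so that $\Gamma(a)$ has rank $d-1$.*

In particular $\Gamma=0$ for the Grenander estimator, where $\Omega$ is a point.

We now turn to $\hat f_n$ itself. Let $A_0$ be a compact interval in the interior of $A$. Let $\mathcal F^\gamma$ consist of the functions $\psi$ that vanish outside $\{f\in A_0\}$ and satisfy
$$\|\psi\|_\infty+\sup_{x\ne x'}\frac{|\psi(x)-\psi(x')|}{|x-x'|^\gamma}\le1.$$
Put $h_\psi(a)=\int\psi w\,d\nu_a$ and $\Pi\psi=\phi_{h_\psi}$. On each contour, $\Pi\psi$ is the $L^2(\nu_a)$-projection of $\psi$ onto the span of the coordinates of $w$.

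**Theorem 3** *Assume Condition 1 and let $1/2<\gamma\le1$. Then, in every dimension $k$,*
$$\Big(\sqrt n\int\psi(\hat f_n-f)\Big)_{\psi}\to_d\big(G(h_\psi)\big)_\psi\quad\text{in }\ell^\infty(\mathcal F^\gamma).$$
*If $\Omega$ is connected and $\psi\in\mathcal F^\gamma$, then*

(i) *$\int\psi\hat f_n$ is efficient if and only if $\Pi\psi$ is constant on every contour;*

(ii) *$\sqrt n\,(\int\psi\hat f_n-P_n\psi)=o_P(1)$ if and only if $\psi$ is constant on every contour.*

For $\gamma<k/2$ the class $\mathcal F^\gamma$ is too large for the empirical process to satisfy a UCLT, so here $\hat f_n$ does better than $P_n$. It can also do worse. Let $P$ be standard normal in the plane, let $\mathcal C$ be the ellipses, and take a nonzero $\psi(x)=x_1g(|x|)$ in $\mathcal F^\gamma$. Then $\Pi\psi=\psi$, and $\int\psi\hat f_n$ has strictly larger asymptotic variance than the sample mean $P_n\psi$.

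Integral functionals, such as smoothly truncated entropies, lie in the efficient direction.

**Corollary 1** *Assume Condition 1. Let $\Psi\in C^2([0,\infty))$, with $\Psi(0)=0$ and $\Psi'=0$ outside $A_0$. Then*
$$\sqrt n\int\big(\Psi(\hat f_n)-\Psi(f)\big)=\mathbb G_n\Psi'(f)+o_P(1).$$

These results do not cover test functions whose support reaches a mode or the tails of $f$, nor infinite-dimensional classes such as all convex sets.

## 3 Proofs

Put $r=n^{-1/3}$, $M(\theta,a)=P(C_\theta)-a|C_\theta|$ and $B_a=\{\theta:|\theta-\theta(a)|\le\delta\}$. Throughout, $n$ is large. Implicit constants, and a constant $\kappa>0$ that may change from line to line, are uniform in $n$ and $a\in A$.

We have $\nabla_\theta M=-\int(\Phi-a)J(\Phi,\omega)\nabla_\theta\Phi\,d\sigma$. By Condition 1 and (3) we can therefore fix $\delta$ small and $L\ge1$ so that, for $\theta,\theta'\in B_a$,
$$|\nabla_\theta\Phi|\le L,\qquad -v(a)^\top\nabla_\theta\Phi\ge\tfrac12,\qquad|C_\theta\triangle C_{\theta'}|\ge\kappa|\theta-\theta'|, \tag{6}$$
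$$\nabla_\theta M=-H(a)(\theta-\theta(a))+O(|\theta-\theta(a)|^2),\qquad M(\theta,a)-M(\theta(a),a)\le-\kappa|\theta-\theta(a)|^2. \tag{7}$$

We first replace the sample by a Poisson process $\xi$ of intensity $nP$. The criterion $S(\theta,a)=\xi(C_\theta)-na|C_\theta|$ is upper semicontinuous in $\theta$. Let $\tilde\theta(a)$ be its lexicographically least maximizer on $B_a$, and put $\zeta_n(a)=(\tilde\theta(a)-\theta(a))/r$.

The letter $K$ ranges over $1,2,4,\dots$. Define $\zeta_n^K(a)$ like $\zeta_n(a)$, but maximizing only over $|\theta-\theta(a)|\le Kr\wedge\delta$. By (6),
$$\zeta_n^K(a)\text{ depends only on the points of }\xi\text{ with }|f-a|\le LKr. \tag{8}$$

Split $A$ into consecutive intervals $I_j$ of length $r$, the last one possibly shorter. For $K\ge2$, let $F_{j,K}$ be the event that $S(\theta,a)\ge S(\theta(a),a)$ for some $a\in I_j$ and $\theta\in B_a$ with $Kr/2<|\theta-\theta(a)|\le Kr$. Let $F_{j,1}$ be the sure event.

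**Lemma 1** *We have $\Pr(F_{j,K})\lesssim e^{-\kappa K^3}$ and $\mathbb E(\xi-nP)(C_{\tilde\theta(a)})\lesssim nr^2$.*

**Proof.** We may assume $Kr<2\delta$. Let $Y_{j,K}$ be the supremum of $|(\xi-nP)(1_{C_\theta}-1_{C(a)})|$ over $a\in I_j$ and $|\theta-\theta(a)|\le Kr\wedge\delta$. These functions vanish outside a slab $E\subset D$ with $P(E)\asymp Kr$. Since $\Phi$ is Lipschitz, their bracketing numbers in $L^2(P(\cdot\,|E))$ are $O(\epsilon^{-2(d+1)})$.

Given $\xi(E)=m$, the supremum of the conditionally centred sums has mean $O(\sqrt m)$, by van der Vaart and Wellner (1996, Theorem 2.14.2). By the bounded differences inequality its tails are $O(e^{-\kappa x^2/m})$. The change of centring costs at most $|m-nP(E)|$. Hence
$$\mathbb EY_{j,K}^2\lesssim nKr,\qquad\Pr(Y_{j,K}>x)\lesssim e^{-\kappa x^2/(nKr)}\quad(0\le x\le nKr).$$
For $K\ge2$, (7) shows that $F_{j,K}$ implies $Y_{j,K}\ge\kappa nK^2r^2$. This proves the first claim. The expectation in the second is at most $\sum_K\mathbb E\,Y_{j,K}1_{F_{j,K}}\lesssim\sqrt{nr}=nr^2$. ∎

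In particular, all moments of $\zeta_n(a)$ are uniformly bounded, and $\sup_A|\zeta_n|=O_P(\log n)$.

**Lemma 2** *We have $\sup_{a\in A}|\mathbb E\tilde\theta(a)-\theta(a)|\lesssim n^{-2/3}$.*

**Proof.** Fix $a$ and omit it from $S$, $M$, $B$ and $\tilde\theta$. We use two facts about Poisson processes (Last and Penrose (2017), Theorem 4.1 and Chapter 19). The first is Mecke's formula,
$$\mathbb E\sum_{x\in\xi}\varphi(x,\xi-\delta_x)=n\int\mathbb E\varphi(x,\xi)\,P(dx).$$
The second concerns functionals $\varphi$ with bounded increments: the derivative of $\mathbb E\varphi(\xi)$ when the intensity moves in the direction $\mu$ is $\int\mathbb E[\varphi(\xi+\delta_x)-\varphi(\xi)]\,\mu(dx)$.

*Step 1: near-maximizers.* Let $S^*=\max_BS$ and $\tilde C=C_{\tilde\theta}$, and define
$$N_g=\{\theta\in B:S(\theta)\ge S^*-g\},\quad U_g=\bigcup_{N_g}C_\theta,\quad V_g=\bigcap_{N_g}C_\theta,\quad\rho_g=\sup_{N_g}|\theta-\tilde\theta|.$$
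Adding a point $x$ raises $S^*$ by
$$\Big(1-\inf\{S^*-S(\theta):x\in C_\theta\}\Big)_+=\int_0^11_{U_g}(x)\,dg.$$
Similarly, deleting a point $x$ of $\xi$ lowers $S^*$ by $\int_0^11_{V_g}(x)\,dg$. Mecke's formula gives $\int_0^1\mathbb E\xi(V_g)\,dg=n\int_0^1\mathbb EP(U_g)\,dg$. As $V_g\subset\tilde C\subset U_g$, this can be written
$$\int_0^1\mathbb E\big[nP(U_g\setminus\tilde C)+\xi(\tilde C\setminus V_g)\big]\,dg=\mathbb E(\xi-nP)(\tilde C). \tag{9}$$

Let $\theta\in N_g$. Since $f$ is bounded below on $D$, we have $|C_\theta\setminus\tilde C|\lesssim P(U_g\setminus\tilde C)$. Since $\tilde\theta$ is a maximizer,
$$na\big(|\tilde C|-|C_\theta|\big)\le\xi(\tilde C)-\xi(C_\theta)\le\xi(\tilde C\setminus V_g).$$
Now $|C_\theta\triangle\tilde C|=2|C_\theta\setminus\tilde C|+|\tilde C|-|C_\theta|$. So (6), (9) and Lemma 1 give
$$\int_0^1\mathbb E\rho_g\,dg\lesssim r^2. \tag{10}$$

*Step 2: interpolation.* Take a smooth $\chi:B\to[0,1]$, compactly supported in the interior of $B$ and equal to one near $\theta(a)$. For $\varepsilon\in\mathbb R^d$ with $|\varepsilon|=n^{-2}$, the map $\tau\theta=\theta+\chi(\theta)\varepsilon$ is a bijection of $B$. For $\lambda\in[0,1]$, split $\xi$ into independent Poisson processes $\xi'$ and $\xi''$ with intensities $(1-\lambda)nP$ and $\lambda nP$. Put
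$$S_\lambda(\theta)=\xi'(C_\theta)+\xi''(C_{\tau\theta})-na\big[(1-\lambda)|C_\theta|+\lambda|C_{\tau\theta}|\big],\qquad m(\lambda)=\mathbb E\max_BS_\lambda.$$
The function $m$ is Lipschitz, and $m(0)=m(1)$ because $\tau$ is a bijection.

Let $\theta_\lambda$ be a maximizer of $S_\lambda$, and let $N_g^\lambda$ be its sets of near-maximizers. Apply the perturbation formula to the two intensities. Bound the effect of changing the volume term from below by inserting $\theta_\lambda$. This gives, for almost every $\lambda$,
$$\frac{m'(\lambda)}n\ge\mathbb E\int_0^1\Big[P\Big(\bigcup_{N_g^\lambda}C_{\tau\theta}\Big)-P\Big(\bigcup_{N_g^\lambda}C_\theta\Big)\Big]dg-a\,\mathbb E\big[|C_{\tau\theta_\lambda}|-|C_{\theta_\lambda}|\big]. \tag{11}$$

To locate $N_g^\lambda$, put $\theta^*=\theta+4L|\varepsilon|\chi(\theta)v(a)$, which lies in $B$. Since $\chi(\theta^*)\le2\chi(\theta)$, (6) gives
$$C_\theta\cup C_{\tau\theta}\subset C_{\theta^*},\qquad C_\theta\subset C_{\tau\theta^*}.$$
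Consequently $S_\lambda(\theta)\le S(\theta^*)+O(1/n)$ and $S(\theta)\le S_\lambda(\theta^*)+O(1/n)$. Thus $\theta\in N_g^\lambda$ implies $\theta^*\in N_{g+O(1/n)}$. As $\rho_g\le2\delta$, (10) yields
$$\int_0^1\mathbb E\sup_{N_g^\lambda}|\theta-\tilde\theta|\,dg\lesssim r^2. \tag{12}$$
The same bound holds for $\mathbb E|\theta_\lambda-\tilde\theta|$, because $\theta_\lambda$ belongs to every $N_g^\lambda$.

Let $p(\omega,\theta)=\int_{\Phi(\omega,\theta)}^{\max A^+}yJ(y,\omega)\,dy$. For any nonempty $N\subset B$,
$$P\Big(\bigcup_NC_\theta\Big)=P(f>\max A^+)+\int\sup_{\theta\in N}p(\omega,\theta)\,\sigma(d\omega).$$
The gradient $\nabla_\theta p$ is bounded and Lipschitz. So $\theta\mapsto p(\omega,\tau\theta)-p(\omega,\theta)$ has Lipschitz constant $O(|\varepsilon|)$, and so does $\theta\mapsto|C_{\tau\theta}|-|C_\theta|$. By (12), we may replace $N_g^\lambda$ by $\{\tilde\theta\}$ and $\theta_\lambda$ by $\tilde\theta$ in (11), at a cost $O(|\varepsilon|r^2)$. Integrating over $\lambda$ gives
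$$\mathbb E\big[M(\tau\tilde\theta)-M(\tilde\theta)\big]\lesssim|\varepsilon|r^2.$$
By (7) and $\mathbb E|\tilde\theta-\theta(a)|^2\lesssim r^2$, the left side equals $-\varepsilon^\top H(\mathbb E\tilde\theta-\theta(a))+O(|\varepsilon|r^2)$. The direction of $\varepsilon$ is arbitrary, so the lemma follows. ∎

Define $\bar G_n(h)=\sqrt n\,r\int_Ah^\top(\zeta_n-\mathbb E\zeta_n)\,da$, and define $\bar G_n^K$ in the same way from $\zeta_n^K$.

**Lemma 3** *For all $h\in L^2(A,\mathbb R^d)$,*
$$\operatorname{Var}\big(\bar G_n(h)-\bar G_n^K(h)\big)\lesssim e^{-\kappa K^3}\|h\|^2,\qquad\log\mathbb Ee^{\bar G_n(h)}\lesssim\|h\|^2.$$

**Proof.** Let $b_j=\|h1_{I_j}\|$, so that $\sqrt n\,r\int_{I_j}|h|\le b_j$. Put $\eta^1=\zeta_n^1$ and $\eta^K=\zeta_n^K-\zeta_n^{K/2}$. Then $\zeta_n=\sum_K\eta^K$, and $|\eta^K|\le2K1_{F_{j,K}}$ on $I_j$.

For given $K$, group the $I_j$ into runs $Q$ of $\lceil2LK\rceil$ consecutive intervals, and let $Z_Q=\sqrt n\,r\int_Qh^\top\eta^K$. By (8), the $Z_Q$ from odd-numbered runs are independent, as are those from even-numbered runs. By Lemma 1,
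$$\mathbb EZ_Q^2\lesssim K^3e^{-\kappa K^3}\sum_{I_j\subset Q}b_j^2.$$
Summing over runs, and then summing standard deviations over $K$, proves the first bound.

For the second, the Cauchy–Schwarz inequality reduces the problem to two cases.

*Case 1: all $b_j\le1$.* Then $|Z_Q|\lesssim K^2$. Choose $p_K\asymp K^{1/2}$ with $\sum_K1/p_K=1$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
$$\log\mathbb Ee^{2p_K(Z_Q-\mathbb EZ_Q)}\lesssim K\,e^{O(K^{5/2})}\,\mathbb EZ_Q^2\lesssim\sum_{I_j\subset Q}b_j^2,$$
uniformly in $K$. Hölder's inequality, over $K$ and over the two parities, gives the claim.

*Case 2: all nonzero $b_j$ exceed 1.* The set $\mathcal J$ of such $j$ has at most $\|h\|^2$ elements. Let $K_j$ be the largest $K$ for which $F_{j,K}$ occurs. Then $|\zeta_n|\le K_j$ on $I_j$, so for any $\epsilon>0$,
$$|\bar G_n(h)|\le O_\epsilon(\|h\|^2)+\epsilon\sum_{\mathcal J}K_j^2.$$
The event $F_{j,K}$ depends only on the slab of levels within $LKr$ of $I_j$. Go through $\mathcal J$ in decreasing order of $K_j$, and select $j$ if its slab is disjoint from those already selected. A selected index $i$ excludes $O(K_i)$ later indices. Hence $\sum_{\mathcal J}K_j^2\lesssim\sum_{\text{selected}}K_i^3$. Sum over all possible selections and use independence on disjoint slabs. For small $\epsilon$ this gives
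$$\mathbb E\exp\Big(\epsilon\sum_{\mathcal J}K_j^2\Big)\le\prod_{j\in\mathcal J}\Big(1+\sum_Ke^{O(\epsilon)K^3}\Pr(F_{j,K})\Big)\le e^{O(\|h\|^2)}.\qquad∎$$

We next collect properties of the limit. The field $\mathbb W$ has stationary increments with
$$\mathbb E(\mathbb W(s)-\mathbb W(s'))^2=a\int|w^\top(s-s')|\,d\nu_a\asymp|s-s'|.$$
We take a continuous version, and note that $\mathbb W(-\cdot)$ has the same law. The supremum of $|\mathbb W|$ over a ball of radius $x$ about zero has mean $O(\sqrt x)$ and Gaussian concentration at scale $\sqrt x$. So, if a continuous deterministic function satisfies $\mu(s)\le\mu(s_0)-\kappa|s-s_0|^2$, a union bound over dyadic shells gives
$$\Pr\big(\big|\operatorname{argmax}_s\{\mathbb W(s_1+s)+\mu(s)\}-s_0\big|>x\big)\lesssim e^{-\kappa x^3}, \tag{13}$$
uniformly in $s_0$ and $s_1$. Maximizers are almost surely unique by Lemma 2.6 of Kim and Pollard (1990).

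Let $\zeta^K(u)$ be the maximizer in Definition 1 restricted to $|s|\le K$. Both $\zeta$ and $\zeta^K$ are stationary and centred. By (3), $\zeta^K(u)$ depends only on $\mathbb B$ in $\{|t-u|\le LK\}$. By (13),
$$\mathbb E|\zeta(u)-\zeta^K(u)|^2\lesssim e^{-\kappa K^3}. \tag{14}$$
Telescoping over $K$ shows that the integral defining $\Sigma$ converges absolutely and is bounded in $a$. It also shows that the corresponding integrals $\Sigma^K$ for $\zeta^K$ converge to $\Sigma$ uniformly.

**Lemma 4** *For bounded measurable $\varphi$ on $\Omega$, put $\varphi_K=\varphi1\{|t|\le LK\}$. Then*
$$\lim_{K\to\infty}\mathbb E\big[\zeta^K(0)\,\mathbb B(\varphi_K)\big]=aH^{-1}\int\varphi w\,d\nu_a.$$

**Proof.** Put $b=a\int\varphi w\,d\nu_a$ and
$$\mathcal L_K(\epsilon)=\exp\big(\epsilon\mathbb B(\varphi_K)-\tfrac12\epsilon^2\operatorname{Var}\mathbb B(\varphi_K)\big),\qquad g_K(\epsilon)=\mathbb E\,\zeta^K(0)\mathcal L_K(\epsilon).$$
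The function $g_K$ is entire, and $g_K'(0)$ is the expectation in the lemma. For complex $|\epsilon|\le1$, (14) gives
$$|g_{2K}(\epsilon)-g_K(\epsilon)|=\big|\mathbb E(\zeta^{2K}(0)-\zeta^K(0))\mathcal L_{2K}(\epsilon)\big|\lesssim e^{-\kappa K^3+O(K)}.$$
So $g_K$ converges uniformly on the unit disc, and $g_K'(0)$ converges to the derivative of the limit.

For real $\epsilon$, the Cameron–Martin theorem says that weighting by $\mathcal L_K(\epsilon)$ adds $\epsilon b^\top s$ to $\mathbb W(s)$ on $|s|\le K$. By (13), $g_K(\epsilon)$ tends to the mean of $\operatorname{argmax}\{\mathbb W(s)+\epsilon b^\top s-\frac12s^\top Hs\}$. Completing the square and using stationary increments, this mean is $\epsilon H^{-1}b$. ∎

**Proof.** (Theorem 1)

*Step 1: finite-dimensional laws for the Poisson sample.* Put $\Lambda_n\phi=n^{-1/2}(\xi-nP)\phi$. Suppose first that $h$ is continuous, and that $\phi$ is continuous on $D$ and zero elsewhere. Fix $K$.

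Near an interior level $a$ of $A$, use the coordinate $t=(a-f)/r$. The random measure $r(\xi-nP)$ converges to $\mathbb B$ in finite-dimensional laws. Uniformly for bounded $s$ and $u$, the set $C_{\theta(a-ru)+rs}$ becomes $\{t\le u+w^\top s+O(r)\}$. The bracketing bound of Lemma 1 gives asymptotic equicontinuity on compact sets. With (7), it follows that
$$r\big[S(\theta(a-ru)+rs,\,a-ru)-S(\theta(a-ru),\,a-ru)\big]\to_d\mathbb W(uv+s)-\mathbb W(uv)-\tfrac12s^\top Hs,$$
locally uniformly in $(s,u)$. By uniqueness of the limiting maximizers,
$$\Big(\zeta_n^K(a),\ \zeta_n^K(a-ru),\ r(\xi-nP)\big(\phi1\{|f-a|\le LKr\}\big)\Big)\to_d\Big(\zeta^K(0),\ \zeta^K(u),\ \mathbb B\big(\phi(a,\cdot)_K\big)\Big).$$
The first two coordinates are bounded by $K$, and the third has bounded variance. Using $nr^3=1$, (8) and dominated convergence, we obtain
$$\operatorname{Var}\bar G_n^K(h)\to\int_Ah^\top\Sigma^Kh\,da,\qquad\operatorname{Cov}\big(\bar G_n^K(h),\Lambda_n\phi\big)\to\int_Ah^\top\mathbb E\big[\zeta^K(0)\,\mathbb B(\phi(a,\cdot)_K)\big]\,da.$$

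Cut $A^+$ into intervals of length at most $r$, extending the partition $(I_j)$. Then $\bar G_n^K(h)+\Lambda_n\phi$ is a sum of $O(1/r)$ centred, $O(K)$-dependent variables with fourth moments $O(r^2)$. It is asymptotically normal by the central limit theorem for $m$-dependent arrays (Berk (1973)).

Now let $K\to\infty$, using Lemmas 3 and 4. Then approximate $h$ and $\phi$ in $L^2$, using Lemma 3 again. For all $h$, and all $\phi\in L^2(P)$ vanishing off $D$, the variables $\bar G_n(h)$ and $\Lambda_n\phi$ have a joint centred Gaussian limit. The limiting variance of $\bar G_n(h)$ is $\int h^\top\Sigma h$, and the limiting covariance is
$$\int_Aa\,h^\top H^{-1}\Big(\int\phi w\,d\nu_a\Big)da=P(\phi_h\phi).$$
Since $P\phi_h^2=\int a\,h^\top H^{-1}h\,da$, the difference $\bar G_n(h)-\Lambda_n\phi_h$ has limiting variance $\int h^\top\Gamma h$, and it is asymptotically independent of the $\Lambda_n\phi$. By Lemma 2,
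$$\sqrt n\int_Ah^\top(\tilde\theta-\theta)\,da=\bar G_n(h)+O(n^{-1/6}\|h\|). \tag{15}$$

*Step 2: equicontinuity.* By Lemma 3 and linearity, $\bar G_n$ has subgaussian increments with respect to $\|\cdot\|$, uniformly in $n$. Talagrand's comparison theorem (Ledoux and Talagrand (1991), Chapter 12) bounds the expected supremum of such a process, on any index set, by a constant times that of the isonormal process. Apply it to
$$\{h-h':h,h'\in\mathcal H,\ \|h-h'\|\le\epsilon\}.$$
If $\mathcal H$ is pregaussian, it is totally bounded and the bound tends to zero with $\epsilon$. So the process in (15) is asymptotically equicontinuous on $\mathcal H$.

*Step 3: fixed sample size.* The definition of $\hat C_n(a)$ gives, for every $a>0$,
$$\int_{\hat C_n(a)\triangle C(a)}|f-a|\le(P_n-P)\big(1_{\hat C_n(a)}-1_{C(a)}\big). \tag{16}$$
The right side is $O_P(n^{-1/2})$, uniformly in $a$ and in the choice of maximizer. Also $|\{|f-a|\le\eta\}|\lesssim\eta$ for $a\in A$ and small $\eta$. By Condition 1(c), with probability tending to one, $\hat\theta_n$ coincides on $A$ with $\tilde\theta$ computed from $nP_n$. The latter depends only on the observations in $D$.

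Let $q=P(D)$, which is less than one by Condition 1(b). The law of the sample restricted to $D$ has a density with respect to the law of $\xi$ restricted to $D$. On $\{\xi(D)=m\}$ this density equals
$$\Pr\big(\xi(D^c)=n-m\big)\big/\Pr\big(\xi(\mathbb R^k)=n\big).$$
By the local limit theorem for the Poisson law, it is bounded, and it differs by $o(1)$ from $\ell(\Lambda_n1_D)$, where $\ell(z)=(1-q)^{-1/2}e^{-z^2/(2(1-q))}$.

Boundedness transfers asymptotic equicontinuity, and all $O_P$ and $o_P$ bounds, to the sample. The limit law of Step 1 is reweighted by a function of one linear statistic. This changes neither the law of the remainder nor its independence from the linear statistics, whose limit is given by the ordinary central limit theorem.

A general $\phi\in L^2(P)$ is the sum of a function vanishing off $D$, a constant, and a centred function $\phi_0$ vanishing on $D$. Given the observations in $D$, the variable $\mathbb G_n\phi_0$ is asymptotically $N(0,P\phi_0^2)$. This proves the second assertion of the theorem and the sufficiency part of the first.

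Finally, $\operatorname{Var}G(h)\ge(1-q)P\phi_h^2\gtrsim\|h\|^2$, and also $\operatorname{Var}G(h)\lesssim\|h\|^2$. If $G$ is tight in $\ell^\infty(\mathcal H)$, the Sudakov–Fernique inequality shows that $\mathcal H$ is pregaussian. ∎

**Proof.** (Theorem 2) A linear change of parameter reduces the problem to $H=I$. Write $\nu=\nu_a$, and put
$$\mathcal E_T=\int_0^Tc^\top\zeta(u)\,du-\mathbb B\big(c^\top w\,1_{[0,T]}(t)\big).$$
The two terms have variances $Tc^\top\Sigma c+o(T)$ and $Ta|c|^2$. By Lemma 4, and by telescoping with (14), their covariance is $Ta|c|^2+o(T)$. Hence
$$T^{-1}\operatorname{Var}\mathcal E_T\to c^\top\Gamma c. \tag{17}$$
In particular $\Gamma$ is positive semidefinite.

*Step 1: sufficiency of (5).* For each value $\lambda$ of $c^\top w$, let $E_\lambda$ be the span of the vectors $w(\omega)$ with $c^\top w(\omega)=\lambda$. By (5) and Condition 1(d), these spaces form an orthogonal decomposition of $\mathbb R^d$. Denote components by subscripts. Then $\mathbb W(s)=\sum_\lambda\mathbb W_\lambda(s_\lambda)$, where $\mathbb W_\lambda$ uses the noise on $\{c^\top w=\lambda\}$, so the maximization separates. Also $c_\lambda=\lambda v_\lambda$, by (3).

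The function
$$m_\lambda(u)=\max_{s\in E_\lambda}\big\{\mathbb W_\lambda(s)-\tfrac12|s-uv_\lambda|^2\big\}$$
is a convex function minus a quadratic, and its derivative is $v_\lambda^\top\zeta_\lambda(u)$ almost everywhere. The process $Y_\lambda(u)=m_\lambda(u)-\mathbb W_\lambda(uv_\lambda)$ is stationary with finite variance. Since $\sum_\lambda\lambda\mathbb W_\lambda(Tv_\lambda)=\mathbb B(c^\top w1_{[0,T]})$, we obtain
$$\mathcal E_T=\sum_\lambda\lambda\big(Y_\lambda(T)-Y_\lambda(0)\big).$$
This has bounded variance, so $\Gamma c=0$ by (17).

*Step 2: a problem without noise.* Suppose (5) fails. Choose bounded measurable $g_1,g_2$ on $\Omega$ such that
$$\iint\big(c^\top w_1-c^\top w_2\big)\,w_1^\top w_2\;g_1(\omega_1)g_2(\omega_2)\,\nu(d\omega_1)\nu(d\omega_2)\ne0, \tag{18}$$
where $w_i=w(\omega_i)$. This is possible because $w$ is continuous and $\nu$ has full support. Choose $\chi_1,\chi_2\in C_c^\infty(0,1)$ with $\int\chi_1'\chi_2=1$, and put
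$$g(t,\omega)=\epsilon\big(\chi_1(t)g_1(\omega)+\chi_2(t)g_2(\omega)\big),\qquad\pi(s)=\int\!\!\int_0^{w^\top s}g(t,\omega)\,dt\,\nu(d\omega).$$
For small $\epsilon$ we have $\|\nabla^2\pi\|\le1/2$ everywhere. The maximizer $z(u)$ of $\pi(uv+s)-\frac12|s|^2$ is then the unique solution of $z=\nabla\pi(uv+z)$.

By (3),
$$\nabla\pi(uv)=\int w\,g(u,\omega)\,d\nu,\qquad\nabla^2\pi(uv)=\int ww^\top\partial_ug(u,\omega)\,d\nu.$$
So $z(u)=0$ for $u\notin[0,1]$. Uniformly in $u$,
$$z(u)=\nabla\pi(uv)+\nabla^2\pi(uv)\nabla\pi(uv)+O(\epsilon^3).$$
Therefore
$$\Delta:=\int c^\top z(u)\,du-\iint c^\top w\,g\,dt\,d\nu=\int c^\top\nabla^2\pi(uv)\nabla\pi(uv)\,du+O(\epsilon^3).$$
Since $\int\chi_i'\chi_i=0$ and $\int\chi_2'\chi_1=-1$, the last integral is $\epsilon^2$ times the expression in (18). Fix $\epsilon$ small enough that $\Delta\ne0$.

*Step 3: restoring the noise.* For $R\ge1$, let $\mathcal L$ be the Cameron–Martin density that shifts $\mathbb B$ by $Rg(t/R,\omega)\,dt\,d\nu$. It has finite variance and depends only on the noise in $0\le t\le R$. The shift adds $R^2\pi(\cdot/R)$ to $\mathbb W$.

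The deterministic part of the shifted criterion at $u$ is uniformly strongly concave, with maximizer $Rz(u/R)$. By (13), uniformly in $u$ and $R$,
$$\mathbb E\,\mathcal L\zeta(u)=Rz(u/R)+O(1).$$
Suppose $u$ is at distance $x>0$ from $[0,R]$. Then $z(u/R)=0$, and the shift changes the criterion only by a constant on $|s|\le x/L$. The shifted and unshifted maximizers agree when both lie in this ball. So (13) gives $|\mathbb E\,\mathcal L\zeta(u)|\lesssim e^{-\kappa x^3}$. It follows that
$$\Delta_R:=\int_{\mathbb R}\mathbb E\,\mathcal L\,c^\top\zeta(u)\,du-\mathbb E\,\mathcal L\,\mathbb B\big(c^\top w1_{[0,R]}\big)=R^2\Delta+O(R).$$

Fix $R$ with $\Delta_R\ne0$. Let $\mathcal L_0,\dots,\mathcal L_{m-1}$ be the translates of $\mathcal L$ by $0,R,\dots,(m-1)R$ in $t$. They are independent, and as $m\to\infty$,
$$\operatorname{Cov}\Big(\mathcal E_{mR},\sum_j\mathcal L_j\Big)=m\Delta_R+O(1).$$
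The Cauchy–Schwarz inequality and (17) yield
$$c^\top\Gamma c\ge\frac{\Delta_R^2}{R\operatorname{Var}\mathcal L}>0.$$

*Step 4: connected contours.* By (3), $w$ never vanishes, so $w_1^\top w_2>0$ when $\omega_1$ and $\omega_2$ are close. Thus (5) forces $c^\top w$ to be locally constant. If $\Omega$ is connected it equals a constant $\lambda$, and then $c=\lambda v$ by (3) and Condition 1(d). Conversely, multiples of $v$ satisfy (5) by (3). ∎

**Proof.** (Theorem 3) We first dispose of the levels outside $A$, by an argument of Polonik (1995). The law of $f(X_1)$ has no atoms, so (16) implies $\sup_aP(\hat C_n(a)\triangle C(a))=o_P(1)$. By the Donsker property, the right side of (16) is therefore $o_P(n^{-1/2})$, uniformly in $a$.

Put $\bar a=\|f\|_\infty+a_1$. The maximal value in (1) is a nonnegative convex function of $a$ with subgradient $-|\hat C_n(a)|$. Hence
$$\int_{\bar a}^\infty|\hat C_n(a)|\,da\le P_n(\hat C_n(\bar a))-\bar a|\hat C_n(\bar a)|\le(P_n-P)(\hat C_n(\bar a))=o_P(n^{-1/2}).$$

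Write $\hat f_n-f=e_-+e_A+e_+$, where the three terms are the integrals of $1_{\hat C_n(a)}-1_{C(a)}$ over $(0,a_0)$, $A$ and $(a_1,\infty)$. Choose $\epsilon>0$ with $A_0\subset[a_0+2\epsilon,a_1-2\epsilon]$. The preceding bounds give
$$\int_{\{f\ge a_0+\epsilon\}}|e_-|+\int_{\{f\le a_1-\epsilon\}}|e_+|=o_P(n^{-1/2}). \tag{19}$$

For $\theta\in B_a$, uniformly in $\psi\in\mathcal F^\gamma$,
$$\int\psi\,(1_{C_\theta}-1_{C(a)})=\int\!\!\int_{\Phi(\omega,\theta)}^a\psi J\,dy\,d\sigma=h_\psi(a)^\top(\theta-\theta(a))+O\big(|\theta-\theta(a)|^{1+\gamma}\big).$$
We have $\sup_A|\hat\theta_n-\theta|=O_P(r\log n)$ and $(r\log n)^{1+\gamma}=o(n^{-1/2})$. With (19), this shows that
$$\sqrt n\int\psi(\hat f_n-f)=G_n(h_\psi)+o_P(1)\quad\text{uniformly in }\psi.$$
The functions $h_\psi$ lie in a Hölder ball of order $\gamma$ on the interval $A$. Its metric entropy is $O(\epsilon^{-1/\gamma})$, so it is pregaussian, and Theorem 1 gives the UCLT.

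For connected $\Omega$, Theorem 2 shows that the excess variance vanishes exactly when $H^{-1}h_\psi$ is a multiple of $v$ for almost every level. By (3) and continuity, this means that $\Pi\psi$ is constant on every contour, which proves (i).

By Theorem 1, the statistic in (ii) is asymptotically normal with variance
$$\operatorname{Var}_P(\psi-\Pi\psi)+\int_Ah_\psi^\top\Gamma h_\psi\,da.$$
The function $\psi-\Pi\psi$ vanishes off $D$, so this variance is zero exactly when $\psi=\Pi\psi$ and (i) holds. By (3), $\Pi$ fixes the functions in $\mathcal F^\gamma$ that are constant on contours. This proves (ii). ∎

**Proof.** (Corollary 1) We use the notation of the last proof. With probability tending to one, $e_A$ vanishes off $D$, and $\|e_A\|_\infty=O_P(r\log n)$.

Consider the event $\|e_A\|_\infty<\epsilon$. On $\{f<a_0+\epsilon\}$, both $f+e_A$ and $f+e_A+e_-$ are at most $a_0+2\epsilon$, so $\Psi$ takes the same value at both. On $\{f>a_1-\epsilon\}$, both $f+e_A$ and $f+e_A+e_+$ are at least $a_1-2\epsilon$, with the same consequence. Since $\Psi$ is Lipschitz, (19) gives
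$$\int\big|\Psi(\hat f_n)-\Psi(f+e_A)\big|=o_P(n^{-1/2}).$$
By Taylor's formula,
$$\int\big(\Psi(f+e_A)-\Psi(f)\big)=\int\Psi'(f)\,e_A+O_P(r^2\log^2n).$$
The function $\psi=\Psi'(f)$ is a multiple of a member of $\mathcal F^1$, so $\sqrt n\int\psi e_A=G_n(h_\psi)+o_P(1)$. By (3), $H^{-1}h_\psi=\Psi'(a)v$, which satisfies (5), and $\phi_{h_\psi}=\psi$. Theorems 1 and 2 complete the proof. ∎
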